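# WHEN PARAMETER SELECTION ACCELERATES MANN'S ALGORITHM: A DICHOTOMY IN FINITE-DIMENSIONAL SPACES OF POWER TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a finite-dimensional real normed space whose moduli of convexity and smoothness are of power type. We determine when the choice of parameters can accelerate Mann's algorithm for nonexpansive mappings $T:X\to X$ with a fixed point. If $X$ has a 1-complemented Euclidean plane, no choice of real parameters improves the worst-case residual order $n^{-1/2}$. In every other case, including $\ell_p^d$ with $1<p<\infty$ and $p\ne2$, there is an adaptive rule under which the iterates converge and the least residual after $n$ steps is at most $Ce^{-n^c}\operatorname{dist}(x_0,\operatorname{Fix}(T))$. Here $C,c>0$ depend only on $X$. The rule uses nonnegative, unbounded parameters and one evaluation of $T$ per step.

*Mathematics Subject Classification*: 47H09, 47J26, 65K15.

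*Key words and phrases*: Nonexpansive mapping, Mann's algorithm, Parameter selection, Contractive projection, Variational inequality.

## 1. Introduction

Let $K$ be a closed convex subset of $\mathbb R^d$ and let $f:K\to\mathbb R^d$. The solutions $x^*\in K$ of the variational inequality problem (VIP)

$$\langle f(x^*),x-x^*\rangle\ge0,\quad x\in K, \tag{1.1}$$

are the fixed points of $P_K(I-\lambda f)$, where $\lambda>0$ and $P_K$ is the Euclidean projection. This is one of many problems that lead to an equation $Tx^*=x^*$ in which $T$ is nonexpansive for some norm, not always the Euclidean one.

Let $X$ be a real normed space of finite dimension $d\ge1$, and let $T:X\to X$ be nonexpansive with a fixed point. Mann's algorithm [17] is

$$x_{n+1}=x_n+\alpha_n(Tx_n-x_n),\quad n\ge0. \tag{1.2}$$

We write $r(x)=\|Tx-x\|$ for the residual and put $R=\operatorname{dist}(x_0,\operatorname{Fix}(T))$. Xu [19] regarded (1.2) as a line search method and asked how to select $\{\alpha_n\}$ for optimal convergence. For parameters in $[0,1]$ that minimize two potentials of Magnanti and Perakis [16], he proved weak convergence in Hilbert space.

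In every norm, the choice $\alpha_n=1/2$ gives $r(x_n)\le4R/\sqrt{\pi n}$ [3, 5]. Halpern's iteration has the better order $1/n$, which is optimal without a bound on the dimension (see [6]). In fixed dimension, cutting methods need only logarithmically many evaluations of $T$, both in the Euclidean norm [13] and for contractions in $\ell_p$ norms [12]. All these faster methods abandon (1.2). Line searches that allow $\alpha_n>1$ were studied in [11]. For gradient descent, long steps improve the polynomial rate [1], and they give nearly linear local convergence under a growth condition [8]. We know of no comparable result for general nonexpansive mappings.

A *selection rule* computes $\alpha_n$ from $x_0,Tx_0,\dots,x_n,Tx_n$ and knows nothing else about $T$. A *1-complemented Euclidean plane* is a subspace that is isometric to $\ell_2^2$ and is the range of a linear projection of norm one. A rotation of such a plane defeats every selection of parameters: the order $n^{-1/2}$ cannot be improved.

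Our main result, Theorem 3.5, says that if the moduli of convexity and smoothness of $X$ are of power type, this is the only obstruction. When $X$ has no such plane, a single selection rule gives

$$\min_{k\le n}r(x_k)\le Ce^{-n^c}R \tag{1.3}$$

for all $T$, $x_0$ and $n$. So the optimal worst-case number of steps needed to reach the residual $\varepsilon R$ is either of order $\varepsilon^{-2}$ or at most a power of $\log(1/\varepsilon)$. For $\ell_p^d$ with $d\ge2$ and $1<p<\infty$, the first case occurs only at $p=2$. No differentiability, error bound or variational structure is assumed of $T$.

The rule uses unbounded parameters, and its constants depend on the dimension. Both features are necessary (Remark 2.2). The exponent $c$ that we obtain is very small, and the spaces $\ell_1^d$ and $\ell_\infty^d$ are not covered.

We treat (1.2) as Euler's method for $y'=Ty-y$. Section 2 estimates this flow by making quantitative the arguments of Lyubich [15] and of Lemmens and van Gaans [14]. The latter authors proved that bounded orbits approach periodic orbits in strictly convex finite-dimensional spaces without a 1-complemented Euclidean plane. Section 3 shows how to follow the flow for a very long time with few steps. Alternating long Euler steps with short stabilizing ones is a known device [8, 9]. The new point is that an earlier iterate with a small residual confines the stabilizing steps, approximately, to a hyperplane. This permits an induction on the dimension. Section 4 returns to the VIP (1.1).

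## 2. Some Lower Bounds for Mann's Algorithm and Properties of Its Flow

We begin with the familiar rotation example.

**Proposition 2.1.** *Suppose that $X$ has a 1-complemented Euclidean plane. For each $n\ge1$ there are a linear nonexpansive $T:X\to X$ and a point $x_0$ with $R=1$ such that, for all real $\alpha_0,\dots,\alpha_{n-1}$,*

$$\min_{k\le n}r(x_k)\ge\frac{2}{\sqrt{e(n+1)}}.$$

*Proof.* Identify the plane with $\mathbb C$ and let $P$ be the projection. Take $T=e^{i\varphi}P$ and $x_0=1$, where $0<\varphi<\pi$. The line through $1$ and $e^{i\varphi}$ has distance $\cos(\varphi/2)$ from the origin. Hence $r(x_k)\ge2\sin(\varphi/2)\cos^k(\varphi/2)$. Now take $\sin^2(\varphi/2)=1/(n+1)$. ∎

**Remark 2.2.** (i) Parameters with $|\alpha_k|\le A$ cannot give a better order than $1/n$ in any space. Take a unit vector $x_0$, a functional $j$ with $\|j\|=j(x_0)=1$, and $a=1/(An+1)$. For $Tx=\max\{j(x)-a,0\}x_0$, we have $R=1$ and $r(x_k)=a$ for all $k\le n$.

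(ii) Let $T$ be the cyclic shift on $\ell_p^d$, $d\ge3$. On the vectors $x(\zeta)=(\operatorname{Re}\zeta e^{2\pi il/d})_l$ it multiplies $\zeta\in\mathbb C$ by $e^{2\pi i/d}$. Moreover, $|\zeta|/2\le d^{-1/p}\|x(\zeta)\|\le|\zeta|$. Starting from $x(1)$, any real parameters therefore give $r(x_k)\ge R\sin(\pi/d)\cos^k(\pi/d)$. Taking $d$ of order $\sqrt n$ shows that no dimension-free bound has a better order than $n^{-1/2}$.

From here through Proposition 3.4, we assume that **$X$ has moduli of convexity and smoothness of power type and has no 1-complemented Euclidean plane**. The letter $C$ denotes constants that depend only on $X$.

By the standard characterizations of power type [18, 20], there are $\nu\ge2$, $q\in(1,2]$ and $c_0>0$ such that, for $x,y\in X$ and $\lambda\in[0,1]$,

$$\|\lambda x+(1-\lambda)y\|^\nu+c_0\lambda(1-\lambda)\|x-y\|^\nu\le\lambda\|x\|^\nu+(1-\lambda)\|y\|^\nu, \tag{2.1}$$

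$$\|Jx-Jy\|\le C\|x-y\|^{q-1}. \tag{2.2}$$

Here $J$ is the derivative of $\|\cdot\|^q/q$. The derivative of the norm at $x\neq0$ is $j_x=J(x/\|x\|)$.

Put $V=T-I$. This mapping is 2-Lipschitz, and

$$\langle J(x-y),Vx-Vy\rangle\le0. \tag{2.3}$$

Let $S_t$ be the flow of $y'=Vy$. By (2.3), each $S_t$ with $t\ge0$ is nonexpansive. Hence $r(S_tx)$ is nonincreasing in $t$, and

$$\|S_tx-y\|\le\|x-y\|+tr(y),\qquad \|S_tx-x-tVx\|\le t^2r(x). \tag{2.4}$$

The first paragraph of the next proof recovers a result of Lyubich [15]. The resolvent estimate in its last paragraph is of a known type (cf. [7]).

**Lemma 2.3.** *There is an integer $N\ge1$ such that every linear $B:X\to X$ with $\|B\|\le1$ satisfies*

$$\|B^k(I-B^N)\|\le Ck^{-1/2},\quad k\ge1.$$

*Proof.* Let $\Theta$ be the set of all complex eigenvalues of all such operators. It is compact and closed under powers. Suppose that some $B$ has a unimodular eigenvalue that is not a root of unity. The limit points of $\{B^k\}$ then form an infinite compact group. Its identity is a projection of norm one onto a subspace $Y$, on which the group acts by isometries. Being an infinite compact Lie group, it contains a circle

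$$U_t=\sum_{|k|\le m}e^{ikt}P_k,\qquad m\ge1,\quad P_m\ne0,$$

where the $P_k$ are spectral projections on the complexification of $Y$. The operator

$$\frac1{2m}\sum_{l=0}^{2m-1}(-1)^lU_{l\pi/m}=P_m+P_{-m}$$

is a projection of norm one on $Y$. Its range is a complex normed space under $e^{it}\cdot y=U_{t/m}y$. A complex line in this range is a Euclidean plane, and it is 1-complemented by the Hahn–Banach theorem. This contradiction shows that $\Theta$ does not contain the unit circle.

Thus there are $a_0\in(0,1)$ and an arc $\Gamma$ of length $a_0$ such that $e^{-a+i\varphi}\notin\Theta$ whenever $0\le a\le a_0$ and $\varphi\in\Gamma$. Fix an integer $n_0>2\pi/a_0$ and put $N=n_0!$. Let $\zeta=e^{-a+i\varphi}\in\Theta$. By the pigeonhole principle, there is $1\le m\le n_0$ with $m\varphi\equiv\psi\pmod{2\pi}$ and $|\psi|<a_0$. If $\psi\ne0$, some positive integer $k\le3\pi/|\psi|$ has $k\psi\in\Gamma$ modulo $2\pi$. Then $kma>a_0$, so $|\psi|\le Ca$. In all cases $|1-\zeta^N|\le Ca$. Since $a\le2(1-|\zeta|)$ when $|\zeta|\ge1/2$, we get

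$$|1-\zeta^N|\le C(1-|\zeta|),\quad\zeta\in\Theta. \tag{2.5}$$

By continuity we may assume $\|B\|<1$. Complexify $X$ so that real operators keep their norms. Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $B$ and put $b_i(z)=(z-\zeta_i)/(1-\bar\zeta_iz)$. Then $\|b_i(B)\|\le3$ and $\prod_ib_i(B)=0$. For $|z|=1$, we have $|b_i(z)|=1$ and

$$\|(b_i(z)-b_i(B))(z-B)^{-1}\|=\frac{1-|\zeta_i|^2}{|z-\zeta_i|}\|(I-\bar\zeta_iB)^{-1}\|\le\frac2{|z-\zeta_i|}.$$

Telescoping $\prod_ib_i(z)-\prod_ib_i(B)$ gives $\|(z-B)^{-1}\|\le3^d/\min_i|z-\zeta_i|$. By (2.5), $|1-z^N|\le C|z-\zeta_i|$ for each $i$. Therefore

$$(I-B^N)(z-B)^{-1}=(1-z^N)(z-B)^{-1}+\sum_{l=0}^{N-1}z^lB^{N-1-l}$$

has norm at most $C$ on the unit circle. Parseval's identity, in an equivalent Hilbert norm on matrices, yields $\sum_k\|B^k(I-B^N)\|^2\le C$. The terms are nonincreasing, so the lemma follows. ∎

Next we need a power-type version of Bruck's theorem on almost affine behavior [4].

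**Lemma 2.4.** *There is $\beta\in(0,1]$ with the following property. Let $G:X\to X$ be nonexpansive, and let the finite set $\{a_i\}$ have diameter at most $1$. If $\|a_i-a_l\|-\|Ga_i-Ga_l\|\le\Delta$ for all $i,l$, then every convex combination satisfies*

$$\Big\|G\Big(\sum\lambda_ia_i\Big)-\sum\lambda_iGa_i\Big\|\le C\Delta^\beta.$$

*Proof.* We may assume $\Delta\le1$. First let $z=\lambda a_1+(1-\lambda)a_2$ with $0<\lambda<1$. The vectors

$$\xi=\frac{Ga_1-Gz}{1-\lambda},\qquad \xi'=\frac{Gz-Ga_2}{\lambda}$$

have norms at most $\|a_1-a_2\|$, and $(1-\lambda)\xi+\lambda\xi'=Ga_1-Ga_2$. By (2.1), $c_0\lambda(1-\lambda)\|\xi-\xi'\|^\nu\le\nu\Delta$. The quantity to be estimated equals $\lambda(1-\lambda)\|\xi-\xi'\|$, so it is at most $C\Delta^{1/\nu}$.

For $k$ points with positive weights, put $u_i=(1-\lambda_k)a_i+\lambda_ka_k$ for $i<k$. By the two-point case, $Gu_i$ is within $C\Delta^{1/\nu}$ of $(1-\lambda_k)Ga_i+\lambda_kGa_k$. So the $u_i$ satisfy the hypothesis with $C\Delta^{1/\nu}$ in place of $\Delta$. Induction, with weights $\lambda_i/(1-\lambda_k)$, gives the bound $C_k\Delta^{\nu^{1-k}}$. Finally, Carathéodory's theorem for the pairs $(a_i,Ga_i)\in X\times X$ reduces the general case to $k\le2d+1$. ∎

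**Lemma 2.5.** *There is $\sigma\in(0,1)$ with the following property. If $G:X\to X$ is nonexpansive, $y_k=G^ky_0$ and $n\ge1$ is real, then some integer $k\in[0,n]$ satisfies*

$$\|y_{k+2N}-2y_{k+N}+y_k\|\le Cn^{-\sigma}\|y_1-y_0\|.$$

*Proof.* By scaling, assume $\|y_1-y_0\|=1$. Put $w_k=y_{k+1}-y_k$ and $m=\lfloor n^{\beta/7}\rfloor$. We may assume that $n$ is so large that $4N\le m\le n/2$. Since $\|y_{i+s}-y_i\|\le s$ is nonincreasing in $i$, the nonnegative numbers

$$\Delta_i=\sum_{s=1}^m\big(\|y_{i+s}-y_i\|-\|y_{i+m+s}-y_{i+m}\|\big),\quad i\ge0,$$

have sum at most $m^3$. Choose $i\le n/2$ with $\Delta_i\le2m^3/n$, and shift the indices so that $i=0$.

The set $\{y_0,\dots,y_m\}$ has diameter at most $m$, and $G$ shortens its distances by at most $2m^3/n$. For $t\in[0,1]^m$ put

$$z(t)=\frac1m\sum_{a=0}^{m-1}(y_a+t_aw_a).$$

After scaling, Lemma 2.4 gives

$$\Big\|Gz(t)-\frac1m\sum_{a=0}^{m-1}(y_{a+1}+t_aw_{a+1})\Big\|\le Cm(m^2/n)^\beta\le Cm^{-4}.$$

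The same bound holds for a sufficiently close mollification $\tilde G$ of $G$, which is smooth and nonexpansive. The operator $B=\int_{[0,1]^m}\tilde G'(z(t))\,dt$ has norm at most one. Since $\partial_{t_a}\tilde G(z(t))=\tilde G'(z(t))w_a/m$, integration in $t_a$ gives $\|Bw_a-w_{a+1}\|\le Cm^{-3}$. Hence $\|w_a-B^aw_0\|\le Cm^{-2}$ for $a\le m$.

For $k=m-2N$, Lemma 2.3 now yields

$$\|y_{k+2N}-2y_{k+N}+y_k\|\le\sum_{a=k}^{k+N-1}\|w_{a+N}-w_a\|\le Cm^{-1/2}.$$

The unshifted index is at most $n$, so we can take $\sigma=\beta/14$. ∎

**Proposition 2.6.** *There is $\kappa\in(0,1/2)$, depending only on $X$, such that the following hold for all $x,y\in X$ and $t>0$.*

(i) $\displaystyle\int_0^tr(S_sx)\,ds\le C\log(e+t)\max_{0\le s\le t}\|S_sx-x\|$.

(ii) *If $r(y)\le\rho$ and $\|x-y\|\le\delta\rho t$ with $0<\delta\le1$, then $r(S_tx)\le r(y)+C\delta^{\sigma/2}\rho$.*

(iii) *If $\|S_tx-x\|\le2\kappa tr(x)$, then $r(S_tx)\le r(x)/4$.*

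*Proof.* We first show that

$$r(S_tx)\le\frac{\|S_hx-x\|}{h}+C(h/t)^\sigma r(x),\quad 0<h\le t. \tag{2.6}$$

We may assume $t\ge3h$. The function $\phi_s(\tau)=\|S_{\tau+s}x-S_\tau x\|/s$ is nonincreasing in $\tau$. Lemma 2.5, with $G=S_{s/N}$ and $y_0=S_\tau x$, therefore gives

$$\phi_s(\tau+ns)\le\phi_{2s}(\tau)+Cn^{-\sigma}r(x).$$

Apply this successively with $s=2^{-i}h$ and $n=2^{i/2}t/(3h)$, for $i=1,2,\dots$. The times $ns$ add up to less than $t$, and the last terms add up to at most $C(h/t)^\sigma r(x)$. Since $\phi_s(t)\to r(S_tx)$ as $s\to0$, we obtain (2.6).

Let $A=\max_{s\le t}\|S_sx-x\|$ and $\psi(\tau)=\tau r(S_\tau x)$ for $\tau\le t$. Apply (2.6) at the point $S_{\tau/2}x$, with time $\tau/2$ and with $h$ a small fixed multiple of $\tau$. This gives $\psi(\tau)\le CA+\psi(\tau/2)/2$. Hence $\psi\le CA$ on $[0,t]$. Also, (2.4) gives $s_0r(x)\le2A$ for $s_0=\min\{t,1/2\}$. These two bounds imply (i). Since $A\le2\|x-y\|+tr(y)$, we also get

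$$r(S_tx)\le C\big(r(y)+\|x-y\|/t\big). \tag{2.7}$$

For (ii), put $x'=S_{t/2}x$. By (2.7), $r(x')\le C\rho$. Comparison with the trajectory of $y$ gives $\|S_hx'-x'\|\le hr(y)+2\delta\rho t$. Now apply (2.6) at $x'$, with time $t/2$ and $h=\sqrt\delta\,t/2$.

For (iii), take $y=S_{mt}x$ with $m$ a positive integer. Then $\|x-y\|\le2m\kappa tr(x)$, and (2.6) gives $r(y)\le(2\kappa+Cm^{-\sigma})r(x)$. By (2.7), $r(S_tx)\le C(m^{-\sigma}+m\kappa)r(x)$. Choose $m$ large and then $\kappa$ small. ∎

## 3. The Parameter Selection Method

A *run* is a finite Mann sequence $x_0,\dots,x_n$ with nonnegative parameters. Its *duration* is $t=\sum_{i<n}\alpha_i$. Let $\bar x:[0,t]\to X$ be the polygonal path that moves from $x_i$ to $x_{i+1}$ with velocity $Vx_i$. The *mesh* and the *error* of the run are, respectively,

$$\Big(\sum_{i<n}\|x_{i+1}-x_i\|^q\Big)^{1/q}\qquad\text{and}\qquad\max_{0\le s\le t}\|\bar x(s)-S_sx_0\|.$$

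When runs are concatenated, the $q$th powers of their meshes add. The error of the concatenation is at most the sum of the errors, because the flow is nonexpansive.

Fix an integer $g\ge2q/(q-1)$. Below, $L$ is a sufficiently large integer. How large it must be depends only on $X$ and on exponents that have already been fixed.

**Lemma 3.1.** *Let $0<\delta\le1/L$ and $D>0$. Suppose that a run has duration at most $e^{2L}$, stays within $2D$ of its initial point, and has mesh at most $\delta^gD$. Then its error is at most $\delta D$.*

*Proof.* Let $\Delta$ be the error, and put $y=S_sx_0$. During the $i$th step, (2.2) and (2.3) give

$$\frac d{ds}\frac{\|\bar x-y\|^q}{q}\le\langle J(\bar x-y)-J(x_i-y),Vx_i-Vy\rangle\le C\|x_{i+1}-x_i\|^{q-1}\big(r(x_i)+r(y)\big).$$

Integrating and using Proposition 2.6(i), we get

$$\Delta^q\le C(\delta^gD)^q+CL(\delta^gD)^{q-1}(2D+\Delta)\le CL\delta^{2q}D^{q-1}\max\{D,\Delta\}.$$

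Here $CL\delta^q\le CL^{1-q}\le1$. So $\Delta>D$ is impossible, and then $\Delta\le\delta D$. ∎

Suppose we are given a point $x_0$, a subspace $E$, a tolerance $\varepsilon>0$, and a radius $D$ with $0<D\le e^L\varepsilon$. For $\theta\in(0,1)$, consider the stopping conditions

$$\text{(a) } r(x)\le\varepsilon,\qquad\text{(b) }\|x-x_0\|\ge D,\qquad\text{(c) }\operatorname{dist}(Vx,E)>\theta r(x).$$

We say that $\mathcal P_k(\theta,\eta,M)$ holds if, for all such data with $\dim E=k$, there is a selection rule with nonnegative parameters that does the following for every nonexpansive $T$:

- within $M$ steps, it reaches an iterate satisfying (a), (b) or (c);
- the run up to the first such iterate has mesh at most $\eta D$.

We call this run a *search*. If $\eta\le1$, a search stays within $2D$ of $x_0$, and each of its parameters is at most $D/\varepsilon\le e^L$. If also $M\le e^L$, its duration is at most $e^{2L}$, as Lemma 3.1 requires.

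The next lemma improves the mesh without changing $\theta$. Put $\eta_0=L^{-3g^2}$.

**Lemma 3.2.** *If $\eta\le\eta_0$ and $L^{2g}M\le e^L$, then $\mathcal P_k(\theta,\eta,M)$ implies $\mathcal P_k(\theta,\eta/L,L^{2g}M)$.*

*Proof.* Put $m=L^{2g}$ and $D'=L^2D/m$. Perform $m$ consecutive searches of radius $D'$. Interrupt them as soon as (a), (b) or (c) holds for the original data. The resulting mesh is at most $m^{1/q}\eta D'\le\eta D/L$.

Suppose that no interruption occurs. Then every search ends at distance at least $D'$ from its own starting point. Since $\eta\le(4m)^{-g}$, Lemma 3.1 bounds the total error by $D'/4$. The trajectory of $x_0$ therefore has length at least $mD'/2=L^2D/2$ over a time at most $e^{2L}$, during which it stays within $2D$ of $x_0$. This contradicts Proposition 2.6(i). ∎

We shall prove the following assertion by induction on $k$.

> $(H_k)$ There is $a_k\ge1$ such that, for every $b>0$, there is $c>0$ for which $\mathcal P_k(L^{-a_k},L^{-b},L^c)$ holds for all sufficiently large $L$.

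Assertion $(H_0)$ holds because, when $E=\{0\}$, the initial point satisfies (a) or (c).

Let $1\le k\le d$ and assume $(H_{k-1})$. Put $\theta'=L^{-a_{k-1}}$ and $\omega=\theta'/12$. Choose $\gamma,\delta,\mu$, in this order, as fixed negative powers of $L$ such that

$$\gamma^{q-1}\le\frac\omega L,\qquad \delta\le\frac{\eta_0}{L^2},\qquad\Big(\frac\delta\gamma\Big)^{\sigma/2}\le\frac1{L^2},\qquad\mu^{q-1}\le\frac{\omega^2\delta^{gq}}L. \tag{3.1}$$

By $(H_{k-1})$, we have $\mathcal P_{k-1}(\theta',\eta',M')$ with $\eta'\le(\omega\mu/20)^g$ and with $M'$ a fixed power of $L$. We call the corresponding searches *inner searches*. Set

$$n_1=\lceil8/(\omega^2\mu)\rceil,\qquad M_1=n_1(M'+1),\qquad M_2=L^2M_1/\gamma.$$

Last, choose $a_k$ so that

$$\theta:=L^{-a_k}\le\min\{\theta'/8,\ \kappa/(4M_2)\}. \tag{3.2}$$

We now describe the basic move. Fix $\varepsilon>0$ and a subspace $E$ of dimension $k$. Let $x$ be the current point, and let $z$ be an earlier iterate with $\rho=r(z)>\varepsilon$. Let $s>0$ and $h=\rho s$. Assume:

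- (A1) $10h\le e^L\varepsilon$ and $\|x-z\|\ge\kappa h/(2\gamma)$;
- (A2) $\operatorname{dist}(x-z,E)\le\|x-z\|/2$;
- (A3) some point $y$ satisfies $\|x-y\|\le h$ and $r(y)\le\rho$.

The rule does not need to know $y$. Put $j=j_{x-z}$. By (A2), there is $v\in E$ with $j(v)=1$ and $\|v\|\le3$. In particular, $E'=E\cap\ker j$ has dimension $k-1$.

An *advance of duration $s$* starts at $x$ and repeats the following *round*: perform an inner search with subspace $E'$, tolerance $\varepsilon$ and radius $10h$, and then take one Mann step of length $\mu h$. The advance ends when its total duration reaches $s$, the last step being shortened if necessary. It is interrupted earlier if an iterate satisfies (a), or satisfies (c) for $E$ and $\theta$.

**Lemma 3.3.** *Under* (A1)–(A3), *an advance takes at most $M_1$ steps and stays within $4h$ of $x$. Its mesh and its error are both at most $\delta h$.*

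*Proof.* Consider the first $n_1$ rounds, or the whole advance if it ends sooner. Each inner search has mesh at most $\mu h$. By (3.1), the mesh of this run is at most

$$(2n_1)^{1/q}\mu h\le(18/L)^{1/q}\delta^gh\le(\delta/3)^gh.$$

Its duration is at most $s\le e^L$. By (A3) and (2.4), $\|S_\tau x-x\|\le3h$ for $\tau\le s$.

Suppose that some iterate is farther than $4h$ from $x$. Apply Lemma 3.1, with $3h$ and $\delta/3$ in place of $D$ and $\delta$, to the run up to the first such iterate. Its error is at most $\delta h$, which is a contradiction. So the run stays within $4h$ of $x$, and the same lemma bounds its error by $\delta h$.

It remains to show that the advance ends within these rounds. Suppose that it does not. No inner search can move a distance $10h$. So each one ends at a point $w$ where the direction $u=Vw/r(w)$ satisfies

$$\operatorname{dist}(u,E')>\theta',\qquad\operatorname{dist}(u,E)\le\theta.$$

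Choose $u'\in E$ with $\|u-u'\|\le\theta$. Since $u'-j(u')v\in E'$, we get $\theta'<\theta+3(|j(u)|+\theta)$. Hence $|j(u)|>2\omega$. Also, (2.2), (A1) and (3.1) give

$$\|j_{w'-z}-j\|\le C\gamma^{q-1}\le\omega\quad\text{whenever }\|w'-x\|\le4h. \tag{3.3}$$

We follow the potential

$$\Phi(\tau)=\|\bar x(\tau)-z\|-\frac{2\rho}{\omega}\tau$$

through the step of length $\mu h$ taken from $w$.

*Case 1: $j(u)<-2\omega$.* By (3.3), the distance to $z$ decreases by at least $\omega\mu h$. So does $\Phi$.

*Case 2: $j(u)>2\omega$.* By (3.3) and (2.3),

$$\omega r(w)\le j_{w-z}(Vw)\le j_{w-z}(Vz)\le\rho.$$

The parameter of the step is thus $\mu h/r(w)\ge\omega\mu h/\rho$. The distance to $z$ grows by at most $\mu h$, so $\Phi$ decreases by at least $\mu h$.

By (2.4), an inner search increases $\Phi$ by at most its own error. By Lemma 3.1 and the choice of $\eta'$, this error is at most $\omega\mu h/2$. So the $n_1$ rounds decrease $\Phi$ by at least $n_1\omega\mu h/2\ge4h/\omega$. However, the total decrease is at most $4h+2h/\omega\le3h/\omega$. This contradiction finishes the proof. ∎

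**Proposition 3.4.** *Assertion $(H_k)$ holds for $0\le k\le d$.*

*Proof.* We complete the induction step with the parameters chosen above. Let $x_0,E,\varepsilon,D$ be given. The search consists of successive *phases*, and it is stopped at the first iterate satisfying (a), (b) or (c).

Let $z$ be the starting point of a phase and put $\rho=r(z)$. Write $x$ for the current point and $t$ for the duration of the phase so far. All advances in the phase use this $z$.

1. Take one step with parameter $t_0=\delta\min\{1,D/\rho\}$.
2. While $\|x-z\|\ge\kappa\rho t$, perform an advance of duration $\gamma t$.
3. Let $t_*$ be the value of $t$ when Stage 2 ends. Perform advances of durations $s_i=2^{-i}\gamma t_*$ for $i=0,\dots,i_*$, where $i_*$ is the first index with $s_i\le1$.

We verify (A1)–(A3) by induction over the advances. Consider an advance of duration $s\le\gamma t$ that starts at $x$ at time $t$, and assume that Lemma 3.3 applies to all earlier advances of the phase. None of them was interrupted, since the search is still running. By (2.4), the first step has error at most $\delta\rho t_0$. Hence

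$$\|x-S_tz\|\le\delta\rho t, \tag{3.4}$$

and every step of the phase so far has length at most $\rho t$.

*Condition* (A1). We claim that

$$\|x-z\|\ge\kappa\rho t/2. \tag{3.5}$$

In Stage 2 this is immediate. That stage contains at least one advance, because $\|x-z\|=\rho t_0$ after the first step. Let its last advance start at time $t'$. In Stage 3 we have $t\le(1+\gamma)(1+2\gamma)t'\le(1+4\gamma)t'$. Lemma 3.3 then gives $\|x-z\|\ge(\kappa-16\gamma)\rho t'$, which proves (3.5).

Both $x$ and $z$ lie within $D$ of $x_0$. So (3.5) implies

$$\rho t\le4D/\kappa. \tag{3.6}$$

In particular, $10\rho s\le40\gamma D/\kappa\le D$. Together with (3.5), this gives (A1).

*Condition* (A2). Since $\rho>\varepsilon$, (3.6) yields $t\le Ce^L$ and $t/t_0\le Ce^L/\delta$. So at most $CL/\gamma$ advances have been started in Stage 2, and in Stage 3 we have $i_*\le CL$. The phase has therefore used at most $M_2$ steps, even if we allow $M_1$ steps for the present advance. Condition (c) failed at the start of every step. By (3.2) and (3.5),

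$$\operatorname{dist}(x-z,E)\le M_2\theta\rho t\le\kappa\rho t/4\le\|x-z\|/2.$$

*Condition* (A3). In Stage 2, take $y=S_tz$ and use (3.4). In Stage 3, let $p_i$ be the starting point of the advance of duration $s_i$. Put $y_0=S_{t_*}z$ and $y_{i+1}=S_{s_i}p_i$. By (3.4) for $i=0$, and by Lemma 3.3 for $i\ge1$,

$$\|p_i-y_i\|\le(\delta/\gamma)\rho s_i.$$

Since Stage 2 has ended, $\|y_0-z\|\le(\kappa+\delta)\rho t_*\le2\kappa\rho t_*$. Proposition 2.6(iii) gives $r(y_0)\le\rho/4$. As long as $r(y_i)\le\rho$, Proposition 2.6(ii) and (3.1) give

$$r(y_{i+1})\le r(y_i)+CL^{-2}\rho.$$

Because $i_*\le CL$, all these residuals are at most $\rho/3$. This proves (A3) with $y=y_i$ and completes the induction over the advances.

If the phase is completed, its last point is within $\delta\rho s_{i_*}\le\delta\rho$ of $y_{i_*+1}$. Its residual is then at most $\rho/3+2\delta\rho\le\rho/2$. So every completed phase at least halves the residual.

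If a second phase starts, at a point $z'$, then

$$r(x_0)/2\le r(x_0)-r(z')\le2D\le2e^L\varepsilon.$$

Hence the search stops within $CL$ phases, and so within $CLM_2$ steps. By Lemma 3.3 and (3.6), each phase has mesh at most $C\delta D$. The total mesh is at most $CL\delta D\le\eta_0D$.

We have proved $\mathcal P_k(\theta,\eta_0,L^c)$ for some fixed $c$. For a given $b$, a fixed number of applications of Lemma 3.2 now gives $(H_k)$. ∎

**Theorem 3.5.** *Let $X$ be a finite-dimensional real normed space whose moduli of convexity and smoothness are of power type. The following are equivalent.*

(i) *$X$ has no 1-complemented Euclidean plane.*

(ii) *There are numbers $\varepsilon_n=o(n^{-1/2})$ such that, for every nonexpansive $T:X\to X$ with a fixed point, every $x_0$ and every $n$, some real parameters give $\min_{k\le n}r(x_k)\le\varepsilon_nR$.*

(iii) *There are constants $C,c>0$ and a selection rule with nonnegative parameters, all depending only on $X$, with the following property. For every nonexpansive $T:X\to X$ with a fixed point and every $x_0$, the Mann sequence converges to a fixed point of $T$, and*

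$$\min_{k\le n}\|x_k-Tx_k\|\le Ce^{-n^c}\operatorname{dist}(x_0,\operatorname{Fix}(T)),\quad n\ge0.$$

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.1. Assume (i).

We use $(H_d)$ with $E=X$ and $b=2g$. Condition (c) never holds. There are $L_0\ge8$ and $c_1>0$ such that, for $L\ge L_0$, a search of radius $D$ takes at most $L^{c_1}$ steps and, by Lemma 3.1, has error at most $D/L^2$.

If an iterate is a fixed point, we take all later parameters to be zero. Otherwise we perform searches $m=1,2,\dots$ one after another. The $m$th search has $L=L_m:=L_0+m$, radius $D_m$ and tolerance $e^{-L_m}D_m$. We start with $D_1=r(x_0)\le2R$. We set $D_{m+1}=D_m$ if the search ends with (a), and $D_{m+1}=2D_m$ otherwise.

We claim that $D_m\le8R$ for all $m$. Suppose this holds up to the index $m$. Since $\sum_iL_i^{-2}\le1/8$, the first $m$ searches have total error at most $R$. Their iterates thus lie within $2R$ of the fixed point nearest to $x_0$. If the $m$th search ends with (b), it follows that $D_m\le4R$. This proves the claim.

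If one of the searches $m+1,\dots,2m$ ends with (a), it produces a residual at most $8Re^{-m}$. If none does, then $2^mr(x_0)\le D_{2m+1}\le8R$. In either case, a residual at most $8R2^{-m}$ occurs within the first $2m(L_0+2m)^{c_1}$ steps. This gives the stated bound for any positive $c<1/(c_1+1)$.

Finally, let $p_m$ be the last point of the $m$th search. Only finitely many doublings occur, so $r(p_m)\to0$. The bounded sequence $\{p_m\}$ thus has a cluster point $x^*\in\operatorname{Fix}(T)$. Every iterate after $p_m$ lies within

$$\|p_m-x^*\|+8R\sum_{i>m}L_i^{-2}$$

of $x^*$. Hence $x_n\to x^*$. ∎

**Corollary 3.6.** *Let $d\ge2$ and $1<p<\infty$. Statement* (iii) *of Theorem 3.5 holds in $\ell_p^d$ if and only if $p\ne2$.*

*Proof.* The moduli of $\ell_p^d$ are of power type. By Andô's theorem [2], the range of a projection of norm one on $\ell_p^d$ is isometric to some $\ell_p^m$. The plane $\ell_p^2$ is Euclidean exactly when $p=2$. ∎

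## 4. An Application to Variational Inequalities

Inverse strong monotonicity of $f$, the hypothesis used in [19, Section 4], is not enough to accelerate Mann's algorithm for the VIP (1.1). Indeed, on $K=\mathbb R^2$ the mapping $f=I-T$ is $\frac12$-inverse strongly monotone for each of the rotations $T$ in Proposition 2.1.

A Euclidean problem may, however, be nonexpansive in a second norm. Let $K\subset\mathbb R^d$ be a product of nonempty closed intervals, and let $f$ be continuously differentiable near $K$. Suppose that its Jacobian is weakly diagonally dominant by rows and by columns, with bounded diagonal. That is, for some $\lambda>0$,

$$\max\Big\{\sum_{l\ne i}|\partial_lf_i(x)|,\ \sum_{l\ne i}|\partial_if_l(x)|\Big\}\le\partial_if_i(x)\le\frac1\lambda,\qquad x\in K,\quad 1\le i\le d. \tag{4.1}$$

The Jacobian need not be symmetric. In contrast to the hypotheses of Fukushima's descent method [10], it may be singular, and $K$ may be unbounded.

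**Theorem 4.1.** *There are a selection rule and constants $C,c>0$, depending only on $d$, with the following property. Let $K$ and $f$ be as above, and assume that the solution set $\Omega$ of the VIP* (1.1) *is nonempty. Then, from any $x_0\in\mathbb R^d$, the Mann sequence for $T=P_K(I-\lambda f)P_K$ converges to a point of $\Omega$, and*

$$\min_{k\le n}\|x_k-Tx_k\|_2\le Ce^{-n^c}\operatorname{dist}_2(x_0,\Omega).$$

*Proof.* By (4.1), all absolute row sums and column sums of $I-\lambda f'(x)$ are at most one. By Schur's test, this matrix has norm at most one on $\ell_4^d$. Since $K$ is convex, $I-\lambda f$ is nonexpansive on $K$ in that norm. The projection $P_K$ acts coordinatewise, so it is nonexpansive on $\ell_4^d$ as well. Thus $T$ is a nonexpansive self-mapping of $\ell_4^d$, and $\operatorname{Fix}(T)=\Omega$. Apply Theorem 3.5 in $\ell_4^d$ and use the equivalence of norms. ∎
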